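# GENIUS Estimation with Proportionally Many Weak Invalid Instruments and No Outcome Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GENIUS-MAWII estimator of Ye, Liu, Sun and Tchetgen Tchetgen recovers a causal effect from $m$ possibly invalid instruments through heteroscedasticity of the exposure. It is asymptotically normal when $m^3/n\to0$, the identification strength $\mu_n^2$ is at least of order $m$, and the outcome regression is linear. We construct an estimator that is asymptotically normal when $m$ is proportional to the sample size $n$, $\mu_n^2/\sqrt m\to\infty$, and the outcome regression has arbitrary form. For weakly dependent instruments, every limiting ratio $m/n<1$ is allowed. The estimator uses a cubic polynomial in the exposure residuals as a single instrument, with coefficients that cancel the bias from the exposure and outcome regressions exactly. We also give a conservative confidence interval. Lower bounds show that the rate is minimax optimal, and that the strength condition, the bound on $m/n$ and the exposure model cannot be removed.

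*Keywords:* Hadamard product; heteroscedasticity; many weak moments; Mendelian randomization; minimax rate; pleiotropy

## 1 Introduction

### 1.1 Challenges in Mendelian randomization with many variants

Mendelian randomization uses single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Many SNPs act directly on the outcome, which invalidates ordinary IV estimation. The strategy of Lewbel (2012), developed for this setting under the name GENIUS by Tchetgen Tchetgen et al. (2021), tolerates such pleiotropy provided that the SNPs affect the variance of the exposure. These variance effects are weak, so many SNPs must be combined.

Each added SNP brings a new moment condition and new regression coefficients. When the number $m$ of SNPs is comparable to the sample size $n$, the coefficient vectors cannot be estimated consistently, and neither can the covariance matrix of the moments. Moreover, direct effects need not be additive, and a nonparametric outcome regression on so many SNPs is out of reach.

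### 1.2 Prior work

Ye et al. (2024, Theorem 2) apply the continuous updating estimator (CUE) to the GENIUS moments. They assume linear SNP, exposure and outcome regressions, and a diverging identification strength $\mu_n^2$ with $m/\mu_n^2$ bounded. They prove consistency for $m^2/n\to0$ and asymptotic normality for $m^3/n\to0$, building on Newey and Windmeijer (2009). They point out that this range is narrower than in linear IV models, and they leave robustness to nuisance misspecification under many weak moments open. Wang et al. (2025) and Zhang and Sun (2025) extend the CUE theory to flexible nuisance estimators. Both need those estimators and the weight matrix to converge, and neither covers $m$ proportional to $n$.

In linear models with valid IVs, proportional growth goes back to Bekker (1994). The condition $\mu_n^2/\sqrt m\to\infty$ appears in Chao and Swanson (2005) and Hausman et al. (2012), and Mikusheva and Sun (2022) show that it is necessary there. From this literature we take the device of deleting the diagonal of a quadratic form (Angrist et al., 1999). It is not sufficient here, because the GENIUS moments are products of estimated residuals, and each residual depends on the whole sample.

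The closest precedents for our correction concern variance estimation with many regressors. Hartley et al. (1969) and Cattaneo et al. (2018) invert the entrywise square of the residual projection. Dobriban and Su (2018) bound its smallest eigenvalue when there are fewer than $n/2$ regressors. Kline et al. (2020) use leave-one-out variance estimators, and Anatolyev and Sølvsten (2023) estimate products of two variances without bias by leaving three observations out.

### 1.3 Our contributions

Our main result, Theorem 2, extends asymptotic normality in four directions at once.

| | Ye et al. (2024), Theorem 2 | Theorem 2 below |
|---|---|---|
| Number of SNPs | $m^3/n\to0$ | $m\le c_0n$; or $\limsup m/n<1$ under weak dependence |
| Strength | $\mu_n^2\to\infty$, $m/\mu_n^2$ bounded | $m/\mu_n^4\to0$ |
| Outcome regression | linear | arbitrary form |
| Second-moment nuisance functions | kernel estimators with bandwidth rates | $L_2$ approximation, no rate |

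The rate of convergence is $\sqrt{m+\mu_n^2}/\mu_n^2$. It is of order $1/\mu_n$ in the range treated by Ye et al., and it is minimax optimal.

The extension has costs. The estimator is new, and we do not claim that its variance constant is as small as that of the CUE where both apply. We impose conditional moment and nondegeneracy conditions on the errors, whereas Ye et al. impose unconditional ones. We also bound the eighth moments of linear combinations of SNPs. Finally, our standard error is conservative by a bounded factor.

Section 2 reviews identification. Section 3 constructs the instrument, Section 4 gives the asymptotic theory, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplement.

## 2 Review of GENIUS identification

We observe $n$ independent copies of $(Z,X,A,Y)$, whose law may depend on $n$. Here $Z\in\mathbb R^m$ contains the SNPs, $X\in\mathbb R^{d_x}$ contains an intercept and the covariates, $A$ is the exposure and $Y$ is the outcome. With an unmeasured confounder $U$, the model of Ye et al. is

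$$
\begin{aligned}
E(Y\mid A,U,Z,X)&=\beta_0A+\alpha(Z,X)+\xi_y(U,X),\\
E(A\mid U,Z,X)&=\gamma(Z,X)+\xi_a(U,X),\qquad Z\perp U\mid X.
\end{aligned}\tag{1}
$$

Define

$$a=A-E(A\mid Z,X),\qquad e=Y-E(Y\mid Z,X)-\beta_0a,\qquad s=E(a^2\mid Z,X).$$

Iterated expectation gives

$$E(ae\mid Z,X)=\operatorname{Cov}\{\xi_a(U,X),\xi_y(U,X)\mid X\}=:\kappa(X).\tag{2}$$

Let $\tilde Z=Z-E(Z\mid X)$ and $G=-E(\tilde Zs)$. Then $E\{\tilde Za(Y-\beta A)\}=(\beta-\beta_0)G$, so $\beta_0$ is identified if $G\ne0$. We set

$$\mu_n^2=n\|G\|^2,\qquad N=m+\mu_n^2.$$

Under the eigenvalue conditions of Ye et al., this $\mu_n^2$ has the same order as theirs.

## 3 An exact moment identity

Let $V=(X^T,\tilde Z^T)^T\in\mathbb R^p$, where $p=m+d_x$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

**Assumption 1 (nuisance parameters).** $E(Z\mid X)$ is linear in $X$, and $E(A\mid Z,X)$ is linear in $(X,Z)$. Moreover, $E(Y\mid Z,X)=V^T\lambda_0+h(Z,X)$ for some vector $\lambda_0$ and some function $h$ with $Eh^8\le C$.

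The linear coefficients may be dense and arbitrarily large. The condition on $Y$ holds whenever $EY^8\le C$, so it places no restriction on functional form.

From now on, $A,Y,a,e,s,\kappa,h$ also denote the vectors of sample values, and bold letters denote data matrices. We write $E_*$ and $\operatorname{Var}_*$ for moments given $(\mathbf X,\mathbf Z)$. The symbol $\circ$ is the entrywise product, and powers of vectors are entrywise.

Let $M$ be the orthogonal projection onto the complement of the column space of $(\mathbf X,\mathbf Z)$. Put

$$H=M\circ M,\qquad H_3=M\circ M\circ M,\qquad \epsilon=\max_{i\ne j}|M_{ij}|.$$

The least squares residuals are $\hat a=MA=Ma$ and $M(Y-\beta_0A)=\hat e+\bar h$, where $\hat e=Me$ and $\bar h=Mh$.

If the errors were known, we could use the statistic $\sum_{l,k}K_{lk}a_le_la_k^2$, with a matrix $K$ that has zero diagonal. Its conditional mean is $\kappa^TKs$. Substituting residuals destroys this identity, because

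$$E_*(\hat a_l\hat e_l\hat a_k^2)=(H\kappa)_l(Hs)_k+2E_*(\hat a_l\hat a_k)E_*(\hat e_l\hat a_k)+\sum_iH_{li}H_{ki}\{E_*(a_i^3e_i)-3s_i\kappa_i\}.$$

In addition, $\bar h$ interacts with the third moments of $a$.

We therefore use the instrument

$$\phi=M\psi(\hat a),\qquad \psi(y)=y\circ(\Gamma y^2)+\Lambda y^3.\tag{3}$$

The $n\times n$ matrices $\Gamma$ and $\Lambda$, with $\Gamma$ having zero diagonal, solve the linear equations

$$M\circ(\Gamma H)+\Lambda H_3=0,\tag{4}$$

$$H\Gamma H+2\mathcal N(\Gamma)+3\{(M\Lambda)\circ M\}H=K,\tag{5}$$

where $\mathcal N(\Gamma)_{lk}=\sum_{j,i}\Gamma_{ji}M_{jl}M_{il}M_{jk}M_{ik}$. Equation (4) removes every monomial $a_k^3$ from $\phi$. Equation (5) makes the coefficient of $a_la_k^2$ in $\phi_l$ equal to $K_{lk}$.

**Theorem 1.** *Let $K$ be a function of $(\mathbf X,\mathbf Z)$ with zero diagonal, and suppose that $8\epsilon<\lambda_{\min}(H)^{7/2}$.*

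*(a) Equations (4)–(5) have a unique solution in which $\Gamma$ has zero diagonal.*

*(b) Under (1) and Assumption 1, if $a$ and $e$ have finite conditional fourth moments, then $E_*\phi=0$ and, for every $\beta$,*

$$E_*\{\phi^T(Y-\beta A)\}=\kappa^TKs+(\beta_0-\beta)s^TKs.$$

Thus the estimating function has exactly the mean that it would have if both regressions were known.

## 4 Estimation and inference with proportionally many invalid IVs

Choose basis functions $F(X)\in\mathbb R^d$ whose span contains the coordinates of $X$. Let $M_F$ be the residual projection for $\mathbf F$, and let $\operatorname{off}(B)$ be the matrix $B$ with its diagonal set to zero. Take

$$K=\operatorname{off}\big\{M_F\operatorname{off}(M_F\mathbf Z\mathbf Z^TM_F/n)M_F\big\}.$$

With $\phi$ defined by (3)–(5), the estimator is

$$\hat\beta=\frac{\phi^TY}{\phi^TA}.\tag{6}$$

**Assumption 2 (many weak moments).** $\mu_n^4/m\to\infty$.

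**Assumption 3 (regularity).**

(i) The dimension $d_x$ is fixed, and the coordinates of $X$ and $Z$ are bounded by $C$. Also $E(VV^T)\succeq cI$, $\operatorname{Var}(Z\mid X)\preceq CI$, and $E(v^T\tilde Z)^8\le C$ for every unit vector $v$.

(ii) Almost surely, $E(a^8+e^8\mid Z,X)\le C$, $\operatorname{Var}\{(a,a^2)^T\mid Z,X\}\succeq cI$, and $\operatorname{Var}(Y\mid A,Z,X)\ge c$.

(iii) Almost surely, $F^T\{E(FF^T)\}^{-1}F\le\zeta_n$, where $\zeta_n=o(n^{1/4})$. Also $\min_\theta E\{\kappa(X)-F(X)^T\theta\}^2\to0$.

Without covariates, $F=1$ satisfies (iii). If $\kappa$ and the law of $X$ are fixed, it suffices to take $X$ together with the indicators of a slowly refined grid. No smoothness is needed.

**Assumption 4 (design).** With probability approaching one, $\lambda_{\min}(\mathbf V^T\mathbf V/n)\ge c$ and $\lambda_{\min}(H)\ge c$.

This assumption concerns only the SNPs and covariates, and it follows from explicit conditions.

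**Proposition 1.** *Under Assumption 3(i), Assumption 4 holds in each of the following cases.*

*(a) $m\le c_0n$, where $c_0>0$ depends only on the constants in Assumption 3(i).*

*(b) $\limsup m/n<1$ and*

$$\sup_{\|B\|_F=1}\operatorname{Var}(\tilde Z^TB\tilde Z)=o(n).\tag{7}$$

Condition (7) is mild. Diagonalizing the symmetric part of $B$ shows that its left side is always $O(m)$. Suppose the SNPs are independent of $X$ and form independent linkage blocks of size at most $\ell$. The same argument applied to each diagonal block gives the bound $O(\ell)$, since the off-diagonal blocks contribute $O(1)$. Hence $\ell=o(n)$ is enough, and the blocks need not be known.

**Theorem 2.** *Under (1) and Assumptions 1–4, the estimator (6) exists with probability approaching one and is consistent. With $\sigma_n^2=\operatorname{Var}_*\{\phi^T(Y-\beta_0A)\}$,*

$$\frac{\mu_n^2(\hat\beta-\beta_0)}{\sigma_n}\xrightarrow{d}\mathrm N(0,1).$$

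*Both $\sigma_n^2/(m+\mu_n^2)$ and its reciprocal are $O_p(1)$.*

The proof writes $\hat\beta-\beta_0=S/J$, where $S=\phi^T(Y-\beta_0A)$ and $J=\phi^TA$. Theorem 1 gives the conditional means of $S$ and $J$. The fluctuations caused by nuisance estimation need not be negligible, so we keep all four orders in the expansion of $S$ in the errors and prove that their sum is asymptotically normal.

For a standard error, let $M_l$ be the $l$th column of $M$. For a residual vector $y$, let $y^{(l)}=y-M_ly_l/M_{ll}$, which is the residual vector after deleting observation $l$. With $r=M(Y-\beta A)$, and with $\Gamma$ and $\Lambda$ held fixed, define

$$\hat\sigma^2(\beta)=\sum_{l=1}^n\big\{\psi(\hat a)^Tr-\psi(\hat a^{(l)})^Tr^{(l)}\big\}^2.$$

**Theorem 3.** *Suppose that (1) and Assumptions 1, 3 and 4 hold, and that $E(|a|^{8+\delta}+|e|^{8+\delta}\mid Z,X)\le C$ for some $\delta>0$. Let $z$ be the $1-\alpha/2$ standard normal quantile.*

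*(a) If $m+\mu_n^2\to\infty$, then the set $\{\beta:|\phi^T(Y-\beta A)|\le z\hat\sigma(\beta)\}$ has asymptotic coverage at least $1-\alpha$.*

*(b) Under Assumption 2, the interval $\hat\beta\pm z\hat\sigma(\hat\beta)/|\phi^TA|$ has asymptotic coverage at least $1-\alpha$, and its length is $O_p(\sqrt{m+\mu_n^2}/\mu_n^2)$.*

When $m\to\infty$, part (a) needs no identification condition.

## 5 Necessity of the conditions

For $0<\mu^2\le n$, let $\mathcal P(\mu)$ be the set of laws with $X=1$, independent Binomial$(2,1/2)$ SNPs, $|\beta_0|\le1$ and $c\mu^2\le\mu_n^2\le C\mu^2$ that satisfy (1), Assumption 1 with $h=0$, and Assumption 3. Here $c$ is a sufficiently small absolute constant and $C$ a sufficiently large one. Call $b$ a *lower bound* on a class if, for every estimator $\tilde\beta$, some law in the class has $\Pr(|\tilde\beta-\beta_0|\ge b)\ge1/4$.

**Theorem 4.** *There is an absolute constant $c'>0$ such that, for large $n$:*

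*(a) If $m\le n$, then $c'\min\{1,\sqrt{m+\mu^2}/\mu^2\}$ is a lower bound on $\mathcal P(\mu)$.*

*(b) For every $m$, $c'\{(n-m)_++1\}^{-1/2}$ is a lower bound on $\mathcal P(\sqrt n)$.*

*(c) Let $m\ge3\log n$, and enlarge $\mathcal P(\sqrt n)$ by allowing $E(A\mid Z)$ to be any function bounded by $C$. Then $1/4$ is a lower bound.*

By (a), the rate in Theorem 2 is optimal, and Assumption 2 is necessary for uniform consistency. By (b), that rate is unattainable when $m/n\to1$, and uniform consistency is impossible when $m\ge n$. Part (b) uses the unbounded linear coefficients that Assumption 1 permits.

Part (c) shows that the two regressions play different roles. Ye et al. list correct outcome and SNP models as one situation in which their moment function has mean zero. However, if the exposure model is wrong by $b(Z,X)$, their residual product has conditional mean $\kappa(X)-\beta_0b(Z,X)^2$, which generally depends on $Z$. By (c), no other estimator can dispense with the exposure model either.

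## 6 Discussion

GENIUS supports asymptotically normal, rate-optimal estimation with proportionally many SNPs, under the same strength condition as linear models with valid IVs. The direct effects of the SNPs need not be modelled.

Two practical questions remain open. The system (4)–(5) has of order $n^2$ unknowns, so it can be solved in polynomial time but would need an approximation at biobank scale. Also, a ratio-consistent estimator of $\sigma_n^2$ would shorten the intervals of Theorem 3.

---

# Supplement

For a matrix $B$, $\|B\|$ is the spectral norm, $\|B\|_F$ is the Frobenius norm, and $B_i$ is the $i$th row, written as a column. For a vector $y$, $[y]$ is the diagonal matrix with diagonal $y$. The vector of ones is $\mathbf 1$, and $D$ is the diagonal part of $M$. We abbreviate "with probability approaching one" to w.p.a.1.

The identity $\sum_jM_{ij}^2=M_{ii}\le1$ has three consequences. The matrix $H$ has row sums and norm at most one. The rows of $H-D^2$ have norm at most $\epsilon$. Finally, $\|H_3-D^3\|\le\epsilon$. We also use the following row-wise Cauchy–Schwarz inequality:

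$$\|(B\circ R)y\|\le\|B[y]\|_F\max_i\|R_i\|\le\|B[y]\|_F\|R\|.\tag{S1}$$

## S1 Proof of Theorem 1

(a) Write $\lambda=\lambda_{\min}(H)$, so that $M_{ii}\ge\lambda^{1/2}$. By the Schur product theorem, $H_3\succeq\lambda D\succeq\lambda^{3/2}I$. Hence (4) determines $\Lambda$ linearly from $\Gamma$.

Regard $\psi(Ma)$ as a polynomial in $a$. The $(j,k)$ entry of the left side of (4) is the coefficient of $a_k^3$ in $\psi_j$. The $(l,k)$ entry of the left side of (5) is $\frac12\partial_{a_l}\partial_{a_k}^2\phi_l$, which vanishes for $l=k$ when (4) holds. After eliminating $\Lambda$, the left side of (5) is therefore a linear map from the zero-diagonal matrices to themselves. It suffices to show that this map is injective.

Since $\Gamma_{jj}=0$, we have $|(\Gamma H)_{jj}|\le\epsilon\|\Gamma_j\|$. Thus $\|M\circ(\Gamma H)\|_F^2\le2\epsilon^2\|\Gamma\|_F^2$. Next, $\mathcal N(\Gamma)_{lk}$ is the $k$th diagonal entry of $M[M_l]\Gamma[M_l]M$, and $\sum_lM_{lj}^2M_{li}^2\le2\epsilon^2$ for $i\neq j$. Consequently

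$$\|\Lambda\|_F\le\sqrt2\,\epsilon\lambda^{-3/2}\|\Gamma\|_F,\qquad \|\mathcal N(\Gamma)\|_F\le\sqrt2\,\epsilon\|\Gamma\|_F.\tag{S2}$$

The left side of (5) thus has Frobenius norm at least $(\lambda^2-8\epsilon\lambda^{-3/2})\|\Gamma\|_F$, which proves injectivity.

(b) Each $\phi_l$ is a combination of monomials $a_ia_k^2$ and $a_ia_ja_k$ with distinct indices, so $E_*\phi_l=0$. After multiplication by $e_l$ or $a_l$, only the monomials $a_la_k^2$ can have nonzero mean. Hence

$$E_*(\phi_le_l)=\kappa_l(Ks)_l,\qquad E_*(\phi_la_l)=s_l(Ks)_l.$$

Since $\phi$ is orthogonal to the regressors, $\phi^T(Y-\beta A)=\phi^T\{e+h+(\beta_0-\beta)a\}$. The claim follows. ∎

## S2 Proof of Theorem 2 and Proposition 1

In Sections S2.1, S2.2 and S3, we assume (1), Assumptions 1, 3 and 4, and $N\to\infty$, and we work on the event in Assumption 4. Note that $m<n$ and $N\le Cn$. The vectors $s$, $\kappa$, $\rho=E_*a^3$ and $\tau=E_*(a^2\circ e)$ have bounded entries.

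We use two terms.

- A vector or matrix is *negligible* if its Frobenius norm is $o_p(n^{-1/8}\sqrt N)$.
- A matrix is *diffuse* if its Frobenius norm is $O_p(\sqrt N)$ and its spectral norm is $o_p(\sqrt N)$. A vector $y$ is diffuse if $[y]$ is.

### S2.1 Lemmas

Lemmas S1–S3 concern the design. Lemmas S4–S6 concern polynomials in independent variables.

**Lemma S1.** *We have $\sum_{i\ne j}M_{ij}^8=O_p(m^4/n^6)$ and $\sum_i\bar h_i^8=O_p(n)$. Consequently, $\epsilon=O_p(n^{-1/4})$, $\|H-D^2\|_F=O_p(m/n)$ and $\|\bar h\|_\infty=O_p(n^{1/8})$.*

*Proof.* Let $\Pi_i=(\sum_{k\ne i}V_kV_k^T)^{-1}$. Since $\Pi_i^{-1}\succeq M_{ii}\mathbf V^T\mathbf V$, we have $\|\Pi_i\|\le C/n$. For any $y\in\mathbb R^n$, the leave-one-out formula gives

$$(My)_i=M_{ii}(y_i-V_i^Tt_i),\qquad t_i=\Pi_i\sum_{k\ne i}V_ky_k,\qquad \|t_i\|^2\le\|\Pi_i\|\sum_{k\ne i}y_k^2.\tag{S3}$$

In particular, $|M_{ij}|\le|V_i^T\Pi_iV_j|$ for $i\neq j$, and $\|\Pi_iV_j\|\le C\sqrt m/n$. Multiply by the indicator of $\{\|\Pi_i\|\le C/n\}$, condition on the observations other than $i$, and use the eighth-moment bound on linear forms. This proves the first claim. The same argument with $y=h$ proves the second. The bound on $H-D^2$ follows by Cauchy–Schwarz. ∎

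In particular, Theorem 1 applies w.p.a.1.

Normalize $E(FF^T)=I_d$, so that $d\le\zeta_n$. Define

$$v=s-F^TE(Fs),\qquad u=\kappa-F^TE(F\kappa),\qquad L=\operatorname{off}(\tilde{\mathbf Z}\tilde{\mathbf Z}^T/n),\qquad f=Lv.$$

**Lemma S2.**

*(i) $K-L$ and $Ks-f$ are negligible, and $\|K\kappa\|=o_p(\sqrt N)$.*

*(ii) $s^TKs=\mu_n^2+O_p(\sqrt N)$ and $\kappa^TKs=o_p(\sqrt N)$.*

*(iii) $\|L\|=O_p(m^{1/4})$, $\sum_{i,j}L_{ij}^8=O_p(m^4/n^6)$ and $\sum_if_i^4=O_p(N^2/n)$.*

*(iv) $\|K\|_F^2+\|Ks\|^2\ge cN$ w.p.a.1.*

*Proof.* For a function $y$ of $(Z,X)$, let $g_y=E(\tilde Zy)$ and $\omega_y=\|E(\tilde Z\tilde Z^Ty^2)\|$. Direct calculation and the variance formula for U-statistics give

$$
\begin{gathered}
E\|Ly\|^2\le C(n\|g_y\|^2+m\omega_y),\qquad E(y^TLy')=(n-1)g_y^Tg_{y'},\\
\operatorname{Var}(y^TLy')\le C(n\|g_y\|^2\omega_{y'}+n\|g_{y'}\|^2\omega_y+m\omega_y\omega_{y'}).
\end{gathered}\tag{S4}
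$$

Here $g_v=-G$ and $\omega_v\le C$. If $y$ depends only on $X$, then $g_y=0$ and $\omega_y\le CEy^2$. In particular, $\omega_u\to0$. Applying (S4) to the coordinates of $F$ gives

$$\|L\mathbf F\|_F=O_p(\sqrt{dm}),\qquad\|\mathbf F^TL\mathbf F\|_F=O_p(d\sqrt m),\qquad\|\mathbf F^TLu\|+\|\mathbf F^TLv\|=O_p(\sqrt{dN}).$$

Also $E\|\mathbf F^T\mathbf F/n-I\|_F^2\le\zeta_n^2/n\to0$. Hence $M_Fs=v-\mathbf F\hat\theta$, where $\|\hat\theta\|=O_p(\sqrt{\zeta_n/n})$ and $\|v\|_\infty+\|M_Fs\|_\infty=O_p(\sqrt{\zeta_n})$. The same holds with $(\kappa,u)$ in place of $(s,v)$.

(i) Let $P_F=I-M_F$ and $r_i=\sum_j(P_F)_{ij}\tilde Z_j$. Since $M_F\mathbf Z=M_F\tilde{\mathbf Z}$, we have $K=\operatorname{off}(K')$, where

$$K'=M_F(L+[\delta])M_F,\qquad n\delta_i=2\tilde Z_i^Tr_i-\|r_i\|^2.$$

Given $\mathbf X$, the $\tilde Z_j$ are independent and centred. Thus $E(n|\delta_i|\mid\mathbf X)\le Cm(P_F)_{ii}+C\sqrt{m(P_F)_{ii}}$, and $\|\delta\|_1=O_p(d\sqrt{m/n})$.

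The nuclear norm of $K'-L=-P_FL-M_FLP_F+M_F[\delta]M_F$ is at most $2\sqrt d\|LP_F\|_F+\|\delta\|_1$. Because $L$ has zero diagonal, it follows that

$$\|K-L\|_F+\sum_i|K'_{ii}|=O_p(d\sqrt{m/n}).$$

So $K-L$ is negligible. Next,

$$Ks-f=-L\mathbf F\hat\theta-P_FL(v-\mathbf F\hat\theta)+M_F[\delta]M_Fs-(K'-K)s.$$

Each term has norm $O_p(\zeta_n^{3/2}\sqrt{N/n})$, and is therefore negligible. Likewise $K\kappa-Lu$ is negligible, and $\|Lu\|=o_p(\sqrt N)$ by (S4).

(ii) The same bounds show that $s^TKs-v^TLv$ and $\kappa^TKs-u^TLv$ are $O_p(\zeta_n^2\sqrt{N/n})=o_p(\sqrt N)$. Now apply (S4).

(iii) Let $\Sigma=E(\tilde Z\tilde Z^T)$. Sorting closed walks of length four by their number of distinct indices gives

$$E\operatorname{tr}L^4\le\operatorname{tr}\Sigma^4+2n^{-1}E(\tilde Z^T\Sigma\tilde Z)^2+n^{-2}E(\tilde Z_1^T\tilde Z_2)^4\le Cm.$$

The second claim follows from $E(\tilde Z_1^T\tilde Z_2)^8\le Cm^4$. For the third, write $f_i=\tilde Z_i^Tq_i$, where $q_i=n^{-1}\sum_{j\ne i}\tilde Z_jv_j$ is independent of $\tilde Z_i$. Then $\sum_i(f_i/\|q_i\|)^4=O_p(n)$, and

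$$\max_i\|q_i\|\le\Big\|n^{-1}\sum_j\tilde Z_jv_j\Big\|+C\sqrt{m\zeta_n}/n=O_p(\sqrt{N/n}).$$

(iv) The statistic $\|L\|_F^2$ has mean at least $cm$ and variance $O(m^2/n)$. With (i), this settles the case $\mu_n^2\le m$. In the remaining case $\mu_n\to\infty$. Put $y=\tilde Z^TG/\|G\|$. Then $\|y\|^2\le Cn$ w.p.a.1, while (S4) gives $|y^Tf|\ge c\sqrt n\mu_n-O_p(\sqrt n)$. Hence $\|f\|\ge c\mu_n$ w.p.a.1. ∎

Put $w_j=1+|\bar h_j|$, $x=H^{-1}f$ and $\nu_j=\|L_j\|^2+x_j^2$. By Lemma S1, a negligible quantity multiplied by $[w]$ has Frobenius norm $o_p(\sqrt N)$.

**Lemma S3.**

*(i) $\|\nu\|=O_p(N/\sqrt n)$. Hence $\max_j\nu_j^{1/2}=O_p(n^{-1/4}\sqrt N)$ and $\sum_jw_j^4\nu_j=O_p(N)$.*

*(ii) $\Lambda$, $\Gamma-D^{-2}LD^{-2}$, $\Gamma H-D^{-2}L$ and $\Gamma Hs-x$ are negligible. Also $\|\Gamma^TH\kappa\|=o_p(\sqrt N)$ and $\|\Gamma^THs\|=O_p(\sqrt N)$.*

*(iii) $[w]\Gamma$, $[w]\Lambda$, $w\circ(\Gamma Hs)$, $w\circ(\Lambda H_3\rho)$ and $\Lambda^T\bar h$ are diffuse.*

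*Proof.* (i) By Cauchy–Schwarz, $\sum_j\|L_j\|^4\le n^2(\sum L_{ij}^8)^{1/2}=O_p(m^2/n)$. Since $D^2x=f-(H-D^2)x$ and $\|x\|=O_p(\sqrt N)$,

$$\sum_jx_j^4\le C\sum_jf_j^4+Cn\|x\|^4\sum_{i\ne j}M_{ij}^8=O_p(N^2/n).$$

The last claim uses $\sum_jw_j^8=O_p(n)$.

(ii) The proof of Theorem 1 gives $\|\Gamma\|_F=O_p(\sqrt N)$. By (S2), (5) and Lemma S2(i), $\Lambda$ and $\Gamma-H^{-1}LH^{-1}$ are negligible. Moreover,

$$\|L(H^{-1}-D^{-2})\|_F\le C\|L\|\,\|H-D^2\|_F=O_p(n^{-1/4}\sqrt m).$$

This proves the first three claims.

Now let $y$ have bounded entries. The vector $\mathcal N(\Gamma)y$ is the diagonal of $M\{\Gamma\circ(M[y]M)\}M$. Since $L$ has zero diagonal,

$$\|\mathcal N(\Gamma)y\|\le C\|\Gamma-D^{-2}LD^{-2}\|_F+C\max_{i,j}|L_{ij}|\;\|M[y]M-[y]\|_F.$$

The right side is negligible, because $\max|L_{ij}|=O_p(n^{-1/4})$ and $\|M[y]M-[y]\|_F\le C\sqrt p$. By (S1), $\{(M\Lambda)\circ M\}Hy$ and $\{(M\Lambda)\circ M\}^Ty$ are negligible too.

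The matrices $K$ and $\mathcal N(\Gamma)$ are symmetric. Multiplying (5) and its transpose by $y$ therefore shows that $\Gamma Hy-H^{-1}Ky$ and $\Gamma^THy-H^{-1}Ky$ are negligible. Take $y=s$ and $y=\kappa$.

(iii) By (i), $\|[w]L\|_F=O_p(\sqrt N)$. Splitting the rows according to whether $w_j\le N^{1/8}$ gives

$$\|[w]L\|\le N^{1/8}\|L\|+N^{-1/8}\Big(\sum_jw_j^4\nu_j\Big)^{1/2}=O_p(N^{3/8}).$$

Also $w\circ x$ is diffuse by (i). With (ii), this handles the first three objects.

By (4),

$$\Lambda H_3\rho=-\{M\circ(\Gamma H)\}\rho,\qquad H_3\Lambda^T\bar h=-\{M\circ(\Gamma H)\}^T\bar h.\tag{S5}$$

Up to a constant, the entries of $w\circ(\Lambda H_3\rho)$ are bounded by the row norms of the diffuse matrix $[w]\Gamma H$, and the entries of $H_3\Lambda^T\bar h$ by its column norms. Both vectors are therefore diffuse. Since $\|H_3^{-1}-D^{-3}\|\le C\epsilon$, so is $\Lambda^T\bar h$. ∎

A *network* is a finite connected graph, with loops and multiple edges allowed, in which each edge carries an $n\times n$ matrix. One edge is *marked*, and a nonempty set of vertices is *open*. To form its tensor, assign an index in $\{1,\dots,n\}$ to each vertex, multiply the corresponding matrix entries over the edges, and sum over the indices of the vertices that are not open.

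A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups, for rows and columns. A *bridge* is an edge whose deletion splits the graph into two components, called its sides. The next lemma adapts the argument of Mingo and Speicher (2012).

**Lemma S4.** *Let the marked edge carry $W$, and let all other matrices have norm at most one.*

*(i) If each side of every bridge contains an open vertex or the marked edge, then the tensor has Frobenius norm at most $\|W\|_F$.*

*(ii) If each side of every bridge contains an open vertex, then every flattening has norm at most $\|W\|$.*

*Proof.* Add two vertices, a source and a sink, joined by an auxiliary edge. For (ii), join the source to the row vertices and the sink to the column vertices. For (i), delete the marked edge, join the source to its two ends, and join the sink to all open vertices. In either case, the hypothesis implies that the new graph has no bridge and stays connected when the source or the sink is deleted.

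Replace each original vertex by a complete graph with one vertex for each incident edge end, and put identity matrices on the new edges. The tensor is unchanged, and the graph is now 2-vertex-connected. In such a graph, the vertices can be ordered so that the two ends of a prescribed edge come first and last, and every other vertex has both an earlier and a later neighbour (Lempel et al., 1967). Put the source first and the sink last.

Process the vertices in this order, ignoring the auxiliary edge. This writes the linear map from the source indices to the sink indices as a composition of maps of two kinds, each tensored with an identity. One kind is an edge matrix or its transpose. The other is $\sum_k\iota_k^{\otimes q}(\iota_k^{\otimes q'})^T$ with $q,q'\ge1$, where the $\iota_k$ are the coordinate vectors; this has norm one.

In (ii), the composition is the flattening. In (i), it has norm at most one and sends $W$, viewed as a vector, to the tensor. ∎

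The next lemma follows the invariance approach of Rotar' (1979) and Nourdin et al. (2010).

**Lemma S5.** *For each $n$, let $\xi_k=(\xi_{k,\pi})_\pi$ be independent centred vectors of fixed dimension, whose squared norms are uniformly integrable over $k$ and $n$. Let $\mathcal S$ be a sum of a bounded number of forms*

$$\sum_{k_1,\dots,k_r\ \mathrm{distinct}}t(k_1,\dots,k_r)\,\xi_{k_1,\pi_1}\cdots\xi_{k_r,\pi_r},\qquad1\le r\le5,$$

*with $\|t\|_F=O(1)$. Suppose that $\|t\|_\infty\to0$ when $r=1$, and that all flattenings of $t$ tend to zero in norm when $r\ge2$. Then $E\exp(\mathrm iz\mathcal S)-\exp\{-z^2\operatorname{Var}(\mathcal S)/2\}\to0$ for every real $z$.*

*Proof.* For independent random signs, $1\{k=k'\}=E(\varepsilon_k\varepsilon_{k'})$. Sign changes along an index preserve all the norms involved. We may therefore set $t=0$ at repeated indices, and also symmetrize, at the cost of a constant factor.

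Repeated use of Burkholder's inequality bounds the $L_q$ norm of a form, for $q\ge2$, by

$$C_q\|t\|_F\prod_{j=1}^r\max_k\|\xi_{k,\pi_j}\|_{L_q}.\tag{S6}$$

By (S6) with $q=2$ and uniform integrability, truncation and recentring reduce the claim to bounded $\xi_k$.

Replace the $\xi_k$ one at a time by Gaussian vectors with the same covariances. Let $b_k$ be the sum of the squared coefficients that involve $k$. By Taylor's formula and (S6), the characteristic function changes in total by at most $C\sum_kb_k^{3/2}$. This tends to zero, since $\sum_kb_k=O(1)$ and $\max_kb_k\to0$.

After the replacement, the part of order $r$ lies in the $r$th Wiener chaos. Each nontrivial contraction of its symmetric kernel is $B^TB$ for a flattening $B$, and $\|B^TB\|_F\le\|B\|\|B\|_F\to0$. Pass to a subsequence along which the variances of these parts converge. Within a fixed chaos, vanishing contractions imply a normal limit (Nualart and Peccati, 2005). For distinct orders, componentwise normal limits imply a joint normal limit with independent components (Peccati and Tudor, 2005). ∎

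We apply Lemma S5 conditionally on the design. Hypotheses that hold in probability then give the conclusion in probability.

For $\pi\in\{0,1,\dots\}^2$, define the Appell polynomials $\xi_{k,\pi}$ by the formal series

$$\frac{\exp(t_1a_k+t_2e_k)}{E_*\exp(t_1a_k+t_2e_k)}=\sum_\pi t^\pi\xi_{k,\pi}.$$

We use only $|\pi|\le4$. The polynomial $\xi_{k,\pi}$ has degree $|\pi|$ and is centred when $\pi\ne0$. Comparing coefficients shows that every polynomial $\mathcal B$ of degree at most four in the errors satisfies

$$\mathcal B-E_*\mathcal B=\sum_{r=1}^4\frac1{r!}\sum_{\pi_1,\dots,\pi_r\ne0}\ \sum_{k_1,\dots,k_r\ \mathrm{distinct}}E_*(\partial_{k_1}^{\pi_1}\cdots\partial_{k_r}^{\pi_r}\mathcal B)\prod_{j=1}^r\xi_{k_j,\pi_j},\tag{S7}$$

where $\partial_k^\pi$ differentiates in $(a_k,e_k)$. For fixed $\pi_1,\dots,\pi_r$, we call the array of expected derivatives a *kernel* of order $r$.

**Lemma S6.** *Let $\mathcal B=\sum_{j,i}W_{ji}P_jQ_i$ have degree at most four. Here $W$ depends only on the design, $P_j$ is a fixed monomial in $(\hat a_j,\hat e_j)$, and $Q_i$ is a fixed monomial in $(\hat a_i,\hat e_i)$.*

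*(i) The Frobenius norm of every kernel, and $\operatorname{Var}_*(\mathcal B)^{1/2}$, are at most $C(\|W\|_F+\|WE_*Q\|+\|W^TE_*P\|)$.*

*(ii) Suppose that $W$, $WE_*Q$ and $W^TE_*P$ are diffuse. Then all flattenings of kernels of order at least two have norm $o_p(\sqrt N)$. The first-order kernels with $|\pi|\ge2$ have maximum norm $o_p(\sqrt N)$.*

*Proof.* Start with two vertices $j$ and $i$, joined by a marked edge carrying $W$. By the product rule, $\partial_k^\pi$ removes $|\pi|$ residual factors. It creates an open vertex $k$, joined to $j$ or $i$ by one edge carrying $M$ for each removed factor.

Apply the moment–cumulant formula to the remaining factors. Each block of the partition creates a summed vertex, again with one edge carrying $M$ per factor, and with a loop carrying a bounded diagonal matrix of cumulants. Blocks have at least two factors, because the errors are centred. Each kernel is thus a sum of a bounded number of network tensors. The only possible bridges are the marked edge and the edges to open vertices of degree one.

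Suppose that the marked edge is a bridge with no open vertex on the side of $i$. Summing over all partitions on that side produces the factor $(WE_*Q)_j$. Replace that side and the edge by a marked loop at $j$ carrying $[WE_*Q]$. Treat the opposite case in the same way, using $[W^TE_*P]$.

Every resulting network satisfies the hypothesis of Lemma S4(i). With (S6), this proves (i). Every network also satisfies the hypothesis of Lemma S4(ii), unless its only open vertex has degree one. This bounds the flattenings. For a first-order kernel with $|\pi|\ge2$, attach a second open vertex to the first by an identity edge. The flattening is then diagonal, and its norm is the maximum norm of the original tensor. ∎

### S2.2 Proof of Theorem 2

#### S2.2.1 Consistency

The statistic $S=\psi(\hat a)^T(\hat e+\bar h)$ is the sum of four forms of the kind in Lemma S6:

| $W$ | $P$ | $Q$ | $WE_*Q$ | $W^TE_*P$ |
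|---|---|---|---|---|
| $\Gamma$ | $\hat a\circ\hat e$ | $\hat a^2$ | $\Gamma Hs$ | $\Gamma^TH\kappa$ |
| $[\bar h]\Gamma$ | $\hat a$ | $\hat a^2$ | $\bar h\circ(\Gamma Hs)$ | $0$ |
| $\Lambda$ | $\hat e$ | $\hat a^3$ | $\Lambda H_3\rho$ | $0$ |
| $[\bar h]\Lambda$ | $\mathbf 1$ | $\hat a^3$ | $\bar h\circ(\Lambda H_3\rho)$ | $\Lambda^T\bar h$ |

By Lemma S3, everything in the first column and the last two columns is diffuse. Hence $\sigma_n^2=O_p(N)$.

The statistic $J=\psi(\hat a)^T\hat a$ consists of the first and third forms with $\hat a$ in place of $\hat e$. This replaces $\Gamma^TH\kappa$ by $\Gamma^THs$, so $\operatorname{Var}_*J=O_p(N)$. Theorem 1 and Lemma S2(ii) now give

$$E_*S=o_p(\sqrt N),\qquad S=O_p(\sqrt N),\qquad J=\mu_n^2+O_p(\sqrt N).$$

Under Assumption 2, $\sqrt N/\mu_n^2\to0$. Hence $J/\mu_n^2\to1$ and $\hat\beta-\beta_0=S/J\to0$ in probability.

#### S2.2.2 Asymptotic normality

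*Step 1: a lower bound on the variance.* Given the design and $a$, the $e_l$ are independent with variances at least $c$. Therefore $\sigma_n^2\ge c\sum_lE_*\phi_l^2$.

In the Hoeffding decomposition of $\phi_l$, the component depending only on $a_l$ is $(Ks)_la_l$. The component depending on $(a_l,a_k)$ is $K_{lk}a_l(a_k^2-s_k)$ plus a multiple of $(a_l^2-s_l)a_k$. By Assumption 3(ii) and independence, their variances are at least $c(Ks)_l^2$ and $cK_{lk}^2$. Lemma S2(iv) gives $\sigma_n^2\ge cN$ w.p.a.1.

*Step 2: reduction to one kernel.* The statistic $S$ is affine in $e$, and $\partial_{a_k}^3S=0$. Thus only $\xi_{k,\pi}$ with $|\pi|\le3$ occur in (S7), and their squares are uniformly integrable. Also $E_*\partial_{e_k}S=E_*\phi_k=0$.

By Lemmas S5 and S6, it remains to prove

$$\|E_*\nabla_aS\|_\infty=o_p(\sqrt N).\tag{S8}$$

By the chain rule, $E_*\nabla_aS=Mg_0$, where

$$
\begin{aligned}
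g_0={}&\bar h\circ(\Gamma Hs)+\{(\Gamma+2\Gamma^T)\circ(M[\tau]H)\}\mathbf 1+2\{\Gamma^T\circ(M[s]M)\}\bar h\\
&+3(Hs)\circ(\Lambda^T\bar h)+3\{\Lambda^T\circ(H[\tau]M)\}\mathbf 1.
\end{aligned}
$$

Lemma S3, (S1) and (S5) show that $\|g_0\|=O_p(\sqrt N)$ and $\|g_0-g\|=o_p(\sqrt N)$, where

$$g=\bar h\circ x+(L\circ R)\mathbf 1,$$

$$R=3D^{-2}M[\tau]HD^{-2}+\big(2D^{-2}M[s]M-3[Hs]D^{-3}M\big)D^{-2}[\bar h].$$

*Step 3: deleting one observation.* Fix $l$. Let primes denote quantities recomputed after replacing $V_l,s_l,\tau_l,h_l$ by zero. Set $g'=0$ if an inverse fails to exist. Then $g'$ is independent of observation $l$, and $g'_l=0$. We show that $\|g-g'\|=o_p(\sqrt N)$ uniformly in $l$.

The deletion formulas are

$$M'=M-M_lM_l^T/M_{ll}+\iota_l\iota_l^T,\qquad \bar h'=\bar h-M_l\bar h_l/M_{ll}.$$

Outside row and column $l$, $H-H'$ equals $(M_lM_l^T)\circ(M+M')/M_{ll}$, and this submatrix has norm at most $C\epsilon^2$. Hence, w.p.a.1 and for all $l$, $\lambda_{\min}(H')\ge c$ and $\|(H-H')x\|\le C(|x_l|+\epsilon\|x\|)$.

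Also $\|f-f'\|\le|f_l|+\|L_l\||v_l|$. Since $H'(x-x')=f-f'-(H-H')x$, Lemmas S2(iii) and S3(i) give

$$\max_l\|x-x'\|=O_p(n^{-1/4}\sqrt{\zeta_nN})=o_p(n^{-1/8}\sqrt N).$$

As $\|\bar h-\bar h'\|\le C\|w\|_\infty$, we obtain

$$\|\bar h\circ x-\bar h'\circ x'\|\le C\|w\|_\infty(\|x\|_\infty+\|x-x'\|)=o_p(\sqrt N).$$

Each of $M$, $H$, $D^{-1}$, $[s]$, $[\tau]$ and $[Hs]$ has bounded spectral norm and changes by at most $C$ in Frobenius norm. For $[Hs]$, this holds because it is the diagonal part of $M[s]M$. Each product in $R$ contains $[\bar h]$ at most once, so $\|R-R'\|_F+\|R'\|\le C\|w\|_\infty$. By (S1),

$$\|(L\circ R)\mathbf 1-(L'\circ R')\mathbf 1\|\le C\|w\|_\infty\max_i\|L_i\|=O_p(n^{-1/8}\sqrt N).$$

This proves the claim of Step 3.

*Step 4: conclusion.* By (S3), $(Mg')_l=-M_{ll}V_l^Tt_l$, where $t_l$ is independent of $V_l$ and $\|t_l\|\le C\|g'\|/\sqrt n$. The eighth-moment bound gives $\max_l|V_l^Tt_l|/\|t_l\|=O_p(n^{1/8})$. Thus

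$$\|Mg\|_\infty\le\max_l\|g-g'\|+O_p(n^{-3/8}\sqrt N)=o_p(\sqrt N),$$

which proves (S8).

Apply Lemma S5 to $(S-E_*S)/\sqrt N$. With Step 1 and $E_*S=o_p(\sqrt N)$, it gives $S/\sigma_n\xrightarrow{d}\mathrm N(0,1)$. This conclusion does not use Assumption 2. Under that assumption $J/\mu_n^2\to1$ in probability, and the theorem follows. ∎

### S2.3 Proof of Proposition 1

The eigenvalues of $E(VV^T)$ lie in $[c,C]$, and an invertible linear change of $V$ leaves $M$ unchanged. We may therefore assume $E(VV^T)=I$. The moment bound then gives $E|v^TV|\ge c_1>0$ for unit vectors $v$.

We use a version of the small-ball method (Koltchinskii and Mendelson, 2015). For a set $\mathcal U$ of unit vectors, let $I_k=\inf_{v\in\mathcal U}k^{-1}\sum_{i\le k}|v^TV_i|$. Symmetrization, contraction and the Efron–Stein inequality give

$$EI_k\ge c_1-4E\sup_{v\in\mathcal U}\Big|k^{-1}\sum_{i\le k}\varepsilon_iv^TV_i\Big|,\qquad\operatorname{Var}I_k\le1/k,\tag{S9}$$

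where the $\varepsilon_i$ are independent random signs.

(a) Take $\mathcal U$ to be the whole sphere and $k=n$. The expected supremum is at most $\sqrt{p/n}$. For small $c_0$, it follows that $\lambda_{\min}(\mathbf V^T\mathbf V/n)\ge c_1^2/4$ w.p.a.1. Then $1-M_{ii}\le Cp/n\le1/4$, after decreasing $c_0$ if necessary. Hence

$$H_{ii}-\sum_{j\ne i}H_{ij}=M_{ii}(2M_{ii}-1)\ge3/8,$$

and $\lambda_{\min}(H)\ge3/8$.

(b) Since $X$ is bounded and $d_x$ is fixed, (7) also holds for $V$. Choose $\varrho>0$ with $p\le(1-3\varrho)n$ for large $n$.

*The Gram matrix.* Bounds of this type are known (Yaskov, 2016); we include a proof. Let $n_1=\lceil(1-2\varrho)n\rceil$ and $R=(\sum_{i\le n_1}V_iV_i^T+tnI)^{-1}$, with $t>0$ fixed. Let $q_i=V_i^TR^{(-i)}V_i$, where $R^{(-i)}$ omits observation $i$. By (7) and a rank-one update, $E|q_i-\operatorname{tr}R|\to0$. Since

$$p\ge\sum_{i\le n_1}V_i^TRV_i=\sum_{i\le n_1}\frac{q_i}{1+q_i},$$

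we obtain $\operatorname{tr}R\le1/\varrho+o_p(1)$. Thus, w.p.a.1, the eigenvectors of $\sum_{i\le n_1}V_iV_i^T$ with eigenvalue at most $tn$ span a space of dimension at most $3tn/\varrho$.

Let $\mathcal U$ consist of the unit vectors within distance $\delta$ of this space. For unit vectors outside $\mathcal U$, $\sum_{i\le n_1}(v^TV_i)^2\ge t\delta^2n$. On $\mathcal U$, apply (S9) to the next $k=\lfloor\varrho n\rfloor$ observations. The expected supremum is at most $\sqrt{3tn/(\varrho k)}+\delta\sqrt{p/k}$, which is below $c_1/16$ for small $t$ and $\delta$. So the Gram matrix of these $n_1+k$ observations is at least $cnI$ w.p.a.1.

Divide the sample into a fixed number of groups of size at most $\varrho n/8$, and apply this conclusion after removing any four groups. We obtain an event $\mathcal E$, with probability tending to one, on which every Gram matrix omitting at most four observations is at least $cnI$. On $\mathcal E$, $M_{ii}=(1+V_i^T\Pi_iV_i)^{-1}\ge c$.

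*The matrix $H$.* Let $\omega=\operatorname{tr}(\mathbf V^T\mathbf V)^{-2}$, which is $O(1/n)$ on $\mathcal E$. Let $\Xi$ have zero diagonal and off-diagonal entries

$$\Xi_{ij}=n\{M_{ij}^2/(M_{ii}M_{jj})^2-\omega\}1_{\mathcal E}.$$

On $\mathcal E$,

$$H=D^2+D^2\{\Xi/n+\omega(\mathbf 1\mathbf 1^T-I)\}D^2.$$

Since $\omega\mathbf 1\mathbf 1^T\succeq0$, it suffices to prove $\|\Xi\|=o_p(n)$.

Let $\Pi=(\sum_{k>4}V_kV_k^T)^{-1}$, replaced by zero unless it exists and $\|\Pi\|\le C/n$. On $\mathcal E$, the leading $4\times4$ block of $M$ is the inverse of $I+(V_i^T\Pi V_j)_{i,j\le4}$, whose off-diagonal entries are $O_p(n^{-1/2})$. Expanding the inverse about its diagonal gives, for distinct $i,j\le4$,

$$\Xi_{ij}=\chi(V_i,V_j)+o_p(1),\qquad\chi(y,y')=n\{(y^T\Pi y')^2-\operatorname{tr}\Pi^2\}.$$

Both $\Xi_{ij}$ and $\chi(V_i,V_j)$ have bounded fourth moments, by (S3) and the eighth-moment bound.

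Given $\Pi$, regard $\chi$ as a symmetric integral operator on $L_2$ of the law of $V$. If $E\varphi(V)^2=1$, then $\Theta=E\{\varphi(V)(VV^T-I)\}$ satisfies $\|\Theta\|_F=o(\sqrt n)$, uniformly in $\varphi$, by (7). Therefore

$$\langle\varphi,\chi\varphi\rangle=n\operatorname{tr}(\Pi\Theta\Pi\Theta)+2n(E\varphi)\operatorname{tr}(\Pi^2\Theta)=o(1).$$

Let $\Xi_T$ and $\chi_T$ be obtained by clipping values to $[-T,T]$. Then $E\|(\Xi-\Xi_T)/n\|_F^2\le C/T^2$. The operator $\chi_T$ has bounded Hilbert–Schmidt norm and operator norm at most $C/T+o(1)$. For fixed $T$, exchangeability and bounded convergence give

$$E\operatorname{tr}(\Xi_T/n)^4=E\operatorname{tr}\chi_T^4+o(1)\le C/T^2+o(1).$$

Letting $T\to\infty$ proves $\|\Xi\|=o_p(n)$. ∎

## S3 Proof of Theorem 3

Write $\hat\sigma^2(\beta_0)=\sum_l\Delta_l^2$, where $\Delta_l$ is the $l$th difference in its definition. We show that

$$\sigma_n-o_p(\sqrt N)\le\hat\sigma(\beta_0)=O_p(\sqrt N).\tag{S10}$$

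Let $b_l$ be the $E_*$-mean of the conditional variance of $S$ given the design and all errors except $(a_l,e_l)$. Since $S-\Delta_l$ does not involve $(a_l,e_l)$, we have $E_*\Delta_l^2\ge b_l$. The inequality of Efron and Stein (1981) gives $\sum_lb_l\ge\sigma_n^2$. The kernel bounds in Section S2.2 give $\max_lb_l=o_p(N)$.

*Step 1: large entries of $\bar h$.* Write $\Delta_l=\Delta_l'+\bar h_l\chi_l$, where

$$\Delta_l'=S-\psi(\hat a^{(l)})^T(\hat e^{(l)}+\bar h),\qquad\chi_l=M_l^T\psi(\hat a^{(l)})/M_{ll}.$$

The variable $M_{ll}\chi_l$ is $\phi_l$ with $a_l$ replaced by $-\sum_{k\ne l}M_{lk}a_k/M_{ll}$. The latter has bounded conditional eighth moment.

Expand $\phi_l=p_0+a_lp_1+a_l^2p_2$, where the $p_j$ do not involve $a_l$. Assumption 3(ii) gives $E_*p_j^2\le CE_*\phi_l^2$. The polynomials $p_1$ and $p_2$ have degree at most two, so (S6) and Assumption 3(ii) bound their $L_4$ norms by a constant times their $L_2$ norms. By Hölder's inequality, $E_*\chi_l^2\le CE_*\phi_l^2$.

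Apply Lemma S6(i) to the two terms of the centred variable

$$\phi_l=\sum_{j,i}M_{lj}\Gamma_{ji}\hat a_j\hat a_i^2+\sum_i(M\Lambda)_{li}\hat a_i^3,$$

taking $W$ diagonal and $P=\mathbf 1$ for the second. With Lemma S3(ii), this gives $E_*\chi_l^2\le C(H\nu)_l+\nu_l'$, where $\nu'_l\ge0$ and $\sum_l\nu_l'=o_p(n^{-1/4}N)$.

For fixed $T$, put $\Delta_{T,l}=\Delta'_l+\bar h_l1\{|\bar h_l|\le T\}\chi_l$. Then

$$E_*\|\Delta-\Delta_T\|^2\le CT^{-2}\|\bar h^4\|\|\nu\|+o_p(N)=T^{-2}O_p(N)+o_p(N),\tag{S11}$$

where the $O_p(N)$ term does not depend on $T$.

*Step 2: kernels.* Let $\eta_l$ be independent standard normal variables, independent of the data. Expanding the deleted residuals writes $\sum_l\eta_l\Delta_{T,l}$ as a bounded number of terms

$$\sum_l\eta_l\,\omega_lO_l\sum_{j,i}M_{lj}^qM_{li}^{q'}W_{ji}P_j'Q_i',\qquad q+q'\ge1.$$

Here the weights $\omega_l$ are bounded, $O,P',Q'$ are residual monomials, and $W$ comes from a row of the table in Section S2.2.1. If $q=0$, then $P'$ is the $P$ of that row. If $q'=0$, then $Q'$ is its $Q$.

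Expand as in Lemma S6. The vertex $l$ is always open, because of $\eta_l$. If $q,q'\ge1$, the starting graph is a triangle, and both parts of Lemma S4 apply.

If $q'=0$, the starting graph is the path $l$–$j$–$i$. When a bridge cuts off a part with no open vertex, sum out the largest such part. There are two possibilities.

- The part contains $i$ but not $j$. This gives the diffuse marked loop $[WE_*Q]$ at $j$.
- The part contains both. This gives a marked loop $[y]$ at $l$, where $y_l=\sum_jM_{lj}^qE_*\{P'_j(WQ)_j\}$. The proof of Lemma S6(i), with $j$ as the only open vertex, gives $\|y\|=O_p(\sqrt N)$.

The case $q=0$ is symmetric. By Lemma S4(i), all kernels have Frobenius norm $O_p(\sqrt N)$. Hence $E_*\|\Delta_T\|^2=O_p(N)$. With (S11), this proves the upper bound in (S10).

*Step 3: concentration.* Choose $\delta_n\to0$ with $\max_lb_l=o_p(\delta_nN)$. Let $\mathcal I$ be the set of indices at which $E_*\Delta_T$, or one of the finitely many vectors $y$ above, has squared entry larger than $\delta_nN$. Then $|\mathcal I|=O_p(1/\delta_n)$, so

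$$\sum_{l\notin\mathcal I}E_*\Delta_l^2\ge\sum_{l\notin\mathcal I}b_l\ge\sigma_n^2-o_p(N).\tag{S12}$$

After restricting $l$ to the complement of $\mathcal I$, all marked edges and the first-order kernel are diffuse. The moments of order $8+\delta$ give uniform integrability. Lemma S5 therefore applies to $N^{-1/2}\sum_{l\notin\mathcal I}\eta_l\Delta_{T,l}$, with the $\eta_l$ treated as $n$ further independent variables.

Put $\Upsilon=N^{-1}\sum_{l\notin\mathcal I}\Delta_{T,l}^2$. Integrating out the $\eta_l$, the conclusion of the lemma reads

$$E_*\exp(-z^2\Upsilon/2)-\exp(-z^2E_*\Upsilon/2)=o_p(1)\quad\text{for every }z.$$

Since $E_*\Upsilon=O_p(1)$, the continuity theorem for Laplace transforms gives $\Upsilon-E_*\Upsilon=o_p(1)$. Combining this with (S11) and (S12),

$$\hat\sigma(\beta_0)\ge\sigma_n-T^{-1}O_p(\sqrt N)-o_p(\sqrt N).$$

Letting $T\to\infty$ proves (S10).

Part (a) follows from (S10), $\sigma_n^2\ge cN$ and $S/\sigma_n\xrightarrow{d}\mathrm N(0,1)$.

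For (b), the differences defining $\hat\sigma(\beta)$ are affine in $\beta$, and their slopes are minus the corresponding differences for $J$. Step 2, applied to $J$, shows that the vector of slopes has norm $O_p(\sqrt N)$. Since $\hat\beta$ is consistent, $\hat\sigma(\hat\beta)=\hat\sigma(\beta_0)+o_p(\sqrt N)$. Both claims now follow from $\hat\beta-\beta_0=S/J$ and $J/\mu_n^2\to1$ in probability. ∎

## S4 Proof of Theorem 4

In each part we construct two mixtures of sampling distributions, each with a single value of $\beta_0$, whose total variation distance is less than $1/2$. Half the distance between the two values is then a lower bound.

Let $\theta=\theta_0\mu/\sqrt n$, where $\theta_0$ is a small constant. For $\varepsilon\in\{-1,1\}^m$, put

$$t(Z)=\sin(\theta\varepsilon^T\tilde Z/\sqrt m).$$

The sine differs from its argument by $O(\theta^3)$ in $L_2$, so $\|E\{\tilde Zt(Z)\}\|$ has exact order $\theta$. For $0\le\vartheta\le\pi/4$, let $q_\vartheta=(\cos\vartheta,\sin\vartheta)^T$.

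(a) Let $k(y)=\{\cos y-\exp(-1/2)\}/4$. Given $Z$, let $(A,Y)$ have density

$$1+t(Z)\,k(A\cos\vartheta+Y\sin\vartheta)$$

with respect to the standard bivariate normal law. This density lies in $[1/2,3/2]$, which gives Assumption 3(ii). The conditional mean is zero, and the conditional covariance is $I-\frac14\exp(-1/2)\,t(Z)q_\vartheta q_\vartheta^T$.

The variable $U=Y\cos\vartheta-A\sin\vartheta$ is independent of $(Z,A\cos\vartheta+Y\sin\vartheta)$. Hence (1) holds with $\beta_0=\tan\vartheta$, and the law belongs to $\mathcal P(\mu)$.

Mix the sampling distributions over uniform $\varepsilon$. By rotation invariance, the Fisher information $\mathcal J$ for $\vartheta$ in this mixture does not depend on $\vartheta$. At $\vartheta=0$, the $Y_i$ are standard normal and independent of everything else. Bayes' formula gives the score

$$\sum_i\frac{Y_i\,k'(A_i)\,\bar t_i}{1+\bar t_ik(A_i)},$$

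where $\bar t_i$ is the posterior mean of $t(Z_i)$ given $Z_i$ and the other observations. Thus $\mathcal J\le CnE\bar t_1^2$.

Let $\bar\varepsilon$ be the posterior mean of $\varepsilon$ given observations $2,\dots,n$. By Pinsker's inequality and independence of the signs, $E\|\bar\varepsilon\|^2$ is at most twice the mutual information between $\varepsilon$ and those observations. Comparison with the law having $t=0$ bounds this mutual information by $Cn\theta^2$. Therefore

$$\mathcal J\le Cn\theta^2\{\min(1,n\theta^2/m)+\theta^4\}\le\frac{C\mu^4}{m+\mu^2},$$

where the last step uses $m\le n$. The total variation distance between the mixtures at $0$ and $\vartheta$ is at most $\vartheta\sqrt{\mathcal J}/2$. Take $\vartheta$ to be a small multiple of $\min\{1,\sqrt{m+\mu^2}/\mu^2\}$.

(b) Fix $\varepsilon$ and take $\theta=\theta_0$. Given $Z$, let $(A,Y)$ be normal with mean $(\tilde Z^T\gamma_1,\tilde Z^T\gamma_2)$ and covariance $I+t(Z)q_\vartheta q_\vartheta^T/2$. Defining $U$ as in (a) from the centred variables shows that this law is in $\mathcal P(\sqrt n)$, with $\beta_0=\tan\vartheta$.

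Give $\gamma_1$ and $\gamma_2$ independent $\mathrm N(0,TI_m)$ priors. Given the design, the data are then centred normal with covariance

$$I_2\otimes\Sigma_T+\tfrac12q_\vartheta q_\vartheta^T\otimes[t],\qquad\Sigma_T=I+T\tilde{\mathbf Z}\tilde{\mathbf Z}^T.$$

After whitening by $\Sigma_T$, all eigenvalues lie in $[1/2,3/2]$. The conditional Kullback–Leibler divergence between the mixtures at $0$ and $\vartheta$ is therefore at most

$$C\vartheta^2\|\Sigma_T^{-1/2}[t]\Sigma_T^{-1/2}\|_F^2\le C\vartheta^2\operatorname{tr}\Sigma_T^{-1}.$$

As $T\to\infty$, the trace decreases to $n-\operatorname{rank}\tilde{\mathbf Z}$.

The $j$th column of $\tilde{\mathbf Z}$, for $j\le n$, lies in the span of the preceding columns with probability at most $2^{-(n-j+1)}$. Indeed, at most $j-1$ of its coordinates then determine the rest, and each coordinate has atoms of mass at most $1/2$; this is the argument of Odlyzko (1988). Thus $E(n-\operatorname{rank}\tilde{\mathbf Z})\le(n-m)_++1$. Take $T$ large and $\vartheta$ a small multiple of $\{(n-m)_++1\}^{-1/2}$, and apply Pinsker's inequality.

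(c) Keep $t$ as in (b), and let $\sigma(Z)^2=1+t(Z)/2$. Let $W_1,W_1'$ be uniform on $[-1,1]$ and $W_2$ standard normal, all independent of each other and of $Z$. Consider

$$A=\gamma(Z)+\sigma(Z)W_1,\qquad Y=\sigma(Z)W_1+W_2.$$

Here $E(Y\mid Z)=0$ and $Y=A-\gamma(Z)+W_2$, so (1) holds with $\beta_0=1$ and no confounder. Mix over $\gamma$ by drawing the values $\gamma(z)/\sigma(z)$ independently and uniformly from $[-1,1]$.

When the $n$ genotypes are distinct, this mixture has the same conditional law as a sample from

$$A=\sigma(Z)(W_1+W_1'),\qquad Y=\sigma(Z)W_1+W_2.$$

Under this second law, exchangeability of $W_1$ and $W_1'$ gives $E(Y\mid A,Z)=A/2$, so (1) holds with $\beta_0=1/2$. All these laws belong to the enlarged class. The probability of a repeated genotype is at most $n^2(3/8)^m$, which tends to zero when $m\ge3\log n$. The total variation distance therefore tends to zero. ∎
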